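# Steering without Resets: Provably Efficient Average-Reward Imitation and Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an agent that follows a single trajectory in an unknown linear Markov decision process (MDP), with no resets and no mixing assumption, and is scored by a concave function of its average outcome vector. Imitation from features alone and constrained reinforcement learning both reduce to this problem. We give a polynomial-time algorithm with regret $\tilde O\big(H\sqrt{d(d^2+p)T}\big)$, where $T$ is the number of steps, $d$ the feature dimension, $p$ the outcome dimension, and $H$ a bound on the optimal bias span of the scalarized rewards. The dependence on $T$ is optimal. The objective need not be smooth, and constraints need not be strictly feasible. The core is a reduction from vector objectives to scalar rewards that works in any MDP of bounded span. It changes the reward only about $\sqrt T$ times, and it avoids the $T^{2/3}$ rate of first-order primal-dual methods.

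## 1. Introduction

Linear MDPs (Jin et al., 2020) are the basic model for efficient exploration in large state spaces. Moulin, Neu and Viano (2025) obtained rate-optimal guarantees for their discounted version. They used them to solve *imitation learning from features alone*, where the learner sees the expert's feature vectors but neither its actions nor its reward. Their method needs the environment to restart regularly, and they name the undiscounted problem as the main question left open. For one fixed reward, Hong and Tewari (2025) have since answered it with an efficient $\tilde O(H\sqrt{d^3T})$ algorithm.

Imitation, however, requires the learner to keep changing the reward it pursues. Without resets, each change can cost $H$, because the agent has to travel to another part of the state space. If the reward is updated by gradient descent every $\ell$ steps, the regret bound is of order $\sqrt{T\ell}+HT/\ell$, which is $T^{2/3}$ at best. The same exponent appears for nonsmooth concave objectives in tabular MDPs (Cheung, 2019), and it is the best efficient rate we know of for constrained linear MDPs (see Appendix B).

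This paper removes that barrier. Our algorithm handles every Lipschitz concave function of a $p$-dimensional average outcome, and its guarantee holds with high probability on the realized trajectory. For $p\le d^2$, the regret matches the bound of Hong and Tewari for a single reward, up to logarithms. Two consequences follow:

- A learner that is never reset comes within $\varepsilon$ of the expert's reward per step after $\tilde O(H^2d^3/\varepsilon^2)$ steps, given $\tilde O(1/\varepsilon^2)$ expert feature vectors.
- Constrained linear MDPs admit $\tilde O(\sqrt T)$ regret and constraint violation, in time polynomial in the number of constraints and without Slater's condition.

The proof rests on one observation. No policy can beat the optimal gain of a reward by much, so the outcomes of any stretch of play have small variance in exactly those directions where an error could not be repaired later. We update the reward by the online Newton step of Hazan et al. (2007), whose regret is controlled by that variance. The error it leaves is large, but repairable. We then change the target to account for the error, and repeat on a shorter horizon. Two ingredients are borrowed from other fields: fast rates from second-order regret bounds under a variance condition (Koolen et al., 2016), and infrequent re-solving (Bumpensanti and Wang, 2020).

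## 2. Preliminaries

### 2.1 Markov decision processes with vector outcomes

The state space $\mathcal X$ is countable, the action space $\mathcal A$ is finite, and the first state $X_1$ is arbitrary. At step $t$ the agent takes an action $A_t$. It then observes an outcome $Y_t\in\mathbb R^p$ and the next state $X_{t+1}$, whose joint law depends only on $(X_t,A_t)$. We write $P$ for the transition kernel, $(PV)(x,a)=\sum_{x'}P(x'|x,a)V(x')$, and $\mathcal F_t$ for the history up to and including $X_t$. Policies may be randomized and depend on the history. The average outcome is $\bar Y_T=\frac1T\sum_{t\le T}Y_t$.

We are given a compact convex set $\mathcal W$ of *weights* inside the Euclidean unit ball, and a number $B\ge1$. All outcomes lie in
$$\mathcal Y=\{y:\ \|y\|\le B,\ \ |\langle w,y\rangle|\le1\ \text{ for all }w\in\mathcal W\}.$$
Each weight defines a reward $r_w(x,a)=\mathbb E[\langle w,Y_t\rangle\mid X_t=x,A_t=a]$.

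**Assumption 1 (Bounded span).** There is a known $H\ge1$ such that, for every $w\in\mathcal W$, some number $\rho(w)$ and function $h_w:\mathcal X\to[0,H]$ satisfy
$$\rho(w)+h_w(x)=\max_a\{r_w(x,a)+Ph_w(x,a)\}\quad\text{for all }x.$$

This is the usual average-reward optimality equation, imposed on each scalarized reward. Every finite weakly communicating MDP satisfies it for some $H$, and in a communicating MDP twice the diameter suffices. Individual policies may be periodic, have several recurrent classes, or mix arbitrarily slowly.

### 2.2 Achievable averages

Define the compact convex set
$$\mathcal K=\{v\in\mathcal Y:\ \langle w,v\rangle\le\rho(w)\ \text{ for all }w\in\mathcal W\}.$$
A concave function $f:\mathbb R^p\to\mathbb R$ is *admissible* if all its supergradients lie in $\mathcal W$. When $\mathcal W$ is the unit ball, these are all the concave 1-Lipschitz functions. An admissible $f$ varies by at most $2$ on $\mathcal Y$. By conjugate duality,
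$$f(v)=\min_{w\in\mathcal W}\{\langle w,v\rangle+G(w)\},\qquad\text{where}\quad G(w)=\sup_v\{f(v)-\langle w,v\rangle\}.\tag{1}$$
The function $G$ is convex and lower semicontinuous, and equals $+\infty$ outside $\mathcal W$. We write $f^\star=\max_{v\in\mathcal K}f(v)$.

**Lemma 1.** *Under Assumption 1, the following hold.*

*(a) For every policy, $w\in\mathcal W$ and $t\le t'$, we have $\mathbb E\big[\sum_{s=t}^{t'}(\langle w,Y_s\rangle-\rho(w))\mid\mathcal F_t\big]\le H$.*

*(b) $\mathcal K$ contains every limit point of $\mathbb E_\pi\bar Y_n$, for every policy $\pi$, and $\rho(w)=\max_{v\in\mathcal K}\langle w,v\rangle$. In particular, $|\rho|\le1$ and $\rho$ is $B$-Lipschitz.*

*(c) $f^\star=\min_w\{\rho(w)+G(w)\}$, and $f(\mathbb E_\pi\bar Y_T)\le f^\star+H/T$ for every policy $\pi$.*

The proof is in Appendix A.1.

### 2.3 Online learning in linear MDPs

The agent knows $T$ and $f$, and its regret is
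$$\mathfrak R_T=T\big(f^\star-f(\bar Y_T)\big).$$
The agent is scored on its realized average. By Lemma 1(c), the benchmark is, up to an additive $H$, at least as strong as the best $T$-step policy that knows the model and is scored on its expected average.

**Assumption 2 (Linear MDP).** There is a known map $\varphi:\mathcal X\times\mathcal A\to\mathbb R^d$ with $\|\varphi\|\le1$ and the following property. For every $w\in\mathcal W$ and bounded $V$, we have $r_w+PV=\langle\varphi,\theta\rangle$ for some $\theta$ with $\|\theta\|\le B(1+\|V\|_\infty)$.

This holds when the transition probabilities and the mean outcome are unknown linear functions of $\varphi$ with bounded coefficients. The bound $B$ enters our regret bounds only logarithmically.

**Further notation.** We write $\|v\|_\Lambda^2=v^\top\Lambda v$ and $\varphi_t=\varphi(X_t,A_t)$. For a confidence level $\delta\in(0,1)$, we set $L=\log(3BHdpT/\delta)$. The letter $C$ denotes an absolute constant that may change between occurrences.

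## 3. Algorithm

### 3.1 Overview

**Blocks.** Time is divided into $N=\lfloor T/\ell\rfloor$ blocks of length $\ell$. In block $i$, a weight $w_i$ is passed to a *planner*, which tries to collect the reward $r_{w_i}$. We then observe the average outcome $v_i$ of the block.

A budget of $\sqrt T$ pays for only about $\sqrt T$ changes of weight. The block averages must therefore be balanced to accuracy about $1/N$, instead of the usual $1/\sqrt N$. We cannot compute a good mixture once and replay it, because the same weight may produce a very different average next time.

The half-space condition of Blackwell (1956) is too weak for this purpose. Suppose the target is the origin of the plane, and the planner promises only $\langle w_i,v_i\rangle\ge0$. It may return a unit vector orthogonal to $w_i$ whose inner product with the running sum is nonnegative. The final sum then has norm at least $\sqrt N$. We will use the stronger fact that all responses are nearly optimal over one fixed set $\mathcal K$.

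**Second-order weight updates.** By (1), the natural loss for the weights is $\langle w,v_i\rangle$ plus a known convex function $g(w)$. We make this loss linear by adding a coordinate $\sigma\ge g(w)$. The pair $(w,\sigma)$ is updated by the online Newton step.

**Re-aiming.** Blocks are grouped into phases, each of which uses a third of the remaining blocks. Suppose $n$ blocks remain and the past block averages sum to $Z$. If the remaining blocks average to $v$, the final score is $f((Z+nv)/N)$. The next phase optimizes this function of $v$.

### 3.2 Technical details

> **Algorithm 1 (Steering).** Inputs: $T$, $\ell$, $G$ and a planner. Set $n=N$ and $Z=0$.
>
> While $n\ge3$, run the following phase.
>
> 1. Set $k=\lfloor n/3\rfloor$. Let $g(w)=(\langle w,Z\rangle+NG(w))/n$, shifted by a constant so that $\min g=0$.
> 2. Set $\mathcal U=\{(w,\sigma):g(w)\le\sigma\le2\}$ and $\Sigma_0=I$. Choose any $u_1\in\mathcal U$.
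> 3. For $i=1,\dots,k$, write $u_i=(w_i,\sigma_i)$, run the planner with $w_i$ for one block, and observe $v_i$. With $q_i=(v_i,1)$, set
> $$\Sigma_i=\Sigma_{i-1}+\tfrac1{32}q_iq_i^\top,\qquad u_{i+1}=\arg\min_{u\in\mathcal U}\Big\{\langle u,q_i\rangle+\tfrac12\|u-u_i\|_{\Sigma_i}^2\Big\}.$$
> 4. Replace $Z$ by $Z+\sum_{i\le k}v_i$, and $n$ by $n-k$.
>
> Act arbitrarily in the remaining steps.

**The planner for linear MDPs.** Consider a block that starts at time $t$ with weight $w$. Using all past data, define
$$\Lambda=B^{-2}I+\sum_{s<t}\varphi_s\varphi_s^\top,\qquad \hat\theta(w,V)=\Lambda^{-1}\sum_{s<t}\varphi_s\big(\langle w,Y_s\rangle+V(X_{s+1})\big).$$
The exploration bonus is $\mathrm{CB}(x,a)=\beta\|\varphi(x,a)\|_{\Lambda^{-1}}$.

> **Algorithm 2 (Planner).** Set $V_0\equiv H$. For $j=1,\dots,\ell$, define
> $$Q_j=\min\big\{H+1,\ \langle\varphi,\hat\theta(w,V_{j-1})\rangle+\mathrm{CB}\big\},\qquad c_j=\min_{s\le t}\max_aQ_j(X_s,a),$$
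> $$V_j(x)=\operatorname{clip}_{[-H-2,\,H]}\big(\max_aQ_j(x,a)-c_j\big).$$
> When $j$ steps of the block remain, act greedily with respect to $Q_j$.

### 3.3 Discussion

**Computational complexity.** The planner evaluates its functions only at visited states. Its total cost is $T^2\,\mathrm{poly}(d,p,|\mathcal A|)$ operations, whatever the size of $\mathcal X$. Algorithm 1 also solves $O(N)$ convex programs in at most $p+1$ variables, which we treat as solved exactly. For imitation with a ball or polytope $\mathcal W$, and for linear constraints, these programs have explicit linear or quadratic objectives and constraints.

**Relation with existing algorithms.** Span clipping is due to Fruit et al. (2018) in tabular MDPs and Hong et al. (2025) in linear MDPs. Taking the minimum over visited states is the idea of Hong and Tewari (2025), who combine it with a mechanism that controls the deviation between successive plans. We do not need that mechanism. Our $V_j$ agrees with its positive part on the data, and this alone bounds the next iterate from below at unvisited states.

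## 4. Main Result and Analysis

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $f$ is admissible. Run Algorithms 1 and 2 with $\ell=\lceil\sqrt{T/p}\,\rceil$ and $\beta=C_0H\sqrt{(d^2+p)L}$, for a sufficiently large absolute constant $C_0$. With probability at least $1-\delta$,*
$$|\mathfrak R_T|\le CHL^2\sqrt{d(d^2+p)T}.$$

The theorem extends to constraints by a root-finding scheme, given in Appendix A.5.

**Corollary 3.** *Suppose Assumptions 1 and 2 hold. Let $f_0,f_1$ be admissible, and suppose $f_1(v)\ge0$ for some $v\in\mathcal K$. Let $\tau^\star=\max\{f_0(v):v\in\mathcal K,\ f_1(v)\ge0\}$. There is an algorithm, consisting of consecutive runs of the one in Theorem 2, such that with probability at least $1-\delta$,*
$$T\max\big\{\tau^\star-f_0(\bar Y_T),\ -f_1(\bar Y_T)\big\}\le CHL^3\sqrt{d(d^2+p)T}.$$

For a constrained MDP, let $Y_t\in[-1,1]^p$ list the reward and $p-1$ constraint signals. Take $\mathcal W$ to be the probability simplex, $f_0(v)=v^{(1)}$ and $f_1(v)=\min_{j\ge2}v^{(j)}$.

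The analysis is expressed through the *shortfall* of block $i$ under weight $w$,
$$e_i(w)=\rho(w)-\langle w,v_i\rangle\in[-2,2].$$
The planner's regret is $\mathfrak R^{\rm plan}=\ell\sum_ie_i(w_i)$, summed over the blocks of all phases. The main step is a reduction that uses no linear structure.

**Theorem 4.** *Suppose Assumption 1 holds and $f$ is admissible. For any planner and any $\ell\le T$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathfrak R_T\le3\,\mathfrak R^{\rm plan}+CL\Big(p\ell L+\frac{HT}{\ell}\Big).$$

With $\ell\approx\sqrt{HT/p}$, the last term is $\tilde O(\sqrt{pHT})$ for $T\ge pH$.

To prove Theorem 4 we track the potential
$$\Psi(Z,n)=\min_w\{\langle w,Z\rangle+NG(w)+n\rho(w)\}.$$
It represents $N$ times the best final score still attainable. It starts at $Nf^\star$, and $\Psi(Z,0)=Nf(Z/N)$. We show that a phase reduces it very little.

### 4.1 Controlling the fluctuations of a block

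A shortfall has a small second moment unless it has a large mean. This holds whatever the agent does.

**Lemma 5.** *Let $\mathbb E_i$ denote expectation given the history at the start of block $i$, and let $w\in\mathcal W$ be determined by that history. Then*
$$\mathbb E_i[e_i(w)^2]\le4\,\mathbb E_i[e_i(w)]+16H/\ell.$$

**Lemma 6.** *Let $\nu=32NH/\ell+CpL$. With probability at least $1-\delta$, every phase satisfies*
$$\sum_{i\le k}e_i^2\le8\sum_{i\le k}e_i+\nu,$$
*both for $e_i=e_i(w_i)$ and, simultaneously for all $w\in\mathcal W$, for $e_i=e_i(w)$.*

The proofs are in Appendix A.2.

### 4.2 Regret of the weight updates

The next lemma is the standard analysis of the online Newton step. Appendix A.3 gives the proof.

**Lemma 7.** *In every phase and for every $u\in\mathcal U$, the numbers $y_i=\langle u_i-u,q_i\rangle$ satisfy*
$$\sum_{i\le k}y_i\le\frac1{64}\sum_{i\le k}y_i^2+R_0,\qquad R_0=4+16(p+1)\log(1+B^2T).$$

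### 4.3 Controlling the loss of a phase

**Lemma 8.** *On the event of Lemma 6, a phase that moves from $(Z,n)$ to $(Z',n')$ satisfies*
$$\Psi(Z',n')\ge\Psi(Z,n)-3\sum_{i\le k}e_i(w_i)-\frac\nu4-2R_0.$$

*Proof.* Let $c^\star=\min_w\{\rho(w)+g(w)\}$. Since $|\rho|\le1$ and $\min g=0$, we have $|c^\star|\le1$. Let $w$ attain the minimum in $\Psi(Z',n')$. Up to a constant, $w$ minimizes
$$ng(w)+\sum_{i\le k}\langle w,v_i\rangle+(n-k)\rho(w).$$
The last two terms together have absolute value at most $n$. Comparing with a minimizer of $g$ gives $g(w)\le2$, so $u=(w,g(w))$ belongs to $\mathcal U$.

Define the *slacks*
$$s=\rho(w)+g(w)-c^\star,\qquad s_i=\rho(w_i)+\sigma_i-c^\star.$$
They lie in $[0,4]$. Write $e_i=e_i(w)$ and $\hat e_i=e_i(w_i)$. From the definitions,
$$\Psi(Z',n')-\Psi(Z,n)=ns-\sum_{i\le k}e_i,\tag{2}$$
and
$$y_i=\langle u_i-u,q_i\rangle=(s_i-\hat e_i)-(s-e_i).$$
Because the slacks lie in $[0,4]$, we have $y_i^2\le16s_i+16s+4\hat e_i^2+4e_i^2$. Lemma 6 then gives
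$$\sum_iy_i^2\le16\sum_is_i+16ks+32\sum_i\hat e_i+32\sum_ie_i+8\nu.$$
Substituting this into Lemma 7 and rearranging,
$$\frac34\sum_is_i+\frac12\sum_ie_i\le\frac54ks+\frac32\sum_i\hat e_i+\frac\nu8+R_0.$$
Dropping the nonnegative first term,
$$\sum_ie_i\le\frac52ks+3\sum_i\hat e_i+\frac\nu4+2R_0.\tag{3}$$
Since $s\ge0$ and $\frac52k\le n$, the claim follows from (2) and (3). ∎

The term $\frac52ks$ in (3) may be linear in the length of the phase. It does no harm, because (2) shows that the remaining horizon can make up a deficit of that size.

### 4.4 Regret of the planner

**Lemma 9.** *Suppose Assumptions 1 and 2 hold, and $\beta$ is as in Theorem 2. For any adaptive choice of weights, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathfrak R^{\rm plan}\le NH+CHL\big(\sqrt{d(d^2+p)T}+d\ell\big).$$

The proof is in Appendix A.4.

### 4.5 Putting everything together

*Proof of Theorem 4.* Each phase multiplies $n$ by at most $4/5$, so there are at most $5L$ phases. Let $\bar v$ be the average of all $N$ block averages. At most two blocks follow the last phase, and each lowers $\Psi$ by at most $2$. Summing Lemma 8 over the phases gives
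$$N\big(f^\star-f(\bar v)\big)\le3\,\mathfrak R^{\rm plan}/\ell+5L(\nu/4+2R_0)+4.$$
Fewer than $\ell$ steps lie outside the blocks. By concavity, $\mathfrak R_T\le N\ell(f^\star-f(\bar v))+2\ell$. Substituting the values of $\nu$ and $R_0$ completes the proof. ∎

*Proof of Theorem 2.* If $T<p$, the claim follows from $|\mathfrak R_T|\le2T$. Otherwise $\ell\le2\sqrt{T/p}$ and $T/\ell\le\sqrt{pT}$. Theorem 4 and Lemma 9, each applied with $\delta/3$, then bound $\mathfrak R_T$ from above.

For the other side, let $w$ minimize $\rho+G$. By (1) and Assumption 1,
$$-\mathfrak R_T\le\sum_t\big(\langle w,Y_t\rangle-\rho(w)\big)\le H+\sum_t\Big(\langle w,Y_t\rangle+h_w(X_{t+1})-(r_w+Ph_w)(X_t,A_t)\Big).$$
The last sum is a martingale with increments at most $3H$ in absolute value. By the Azuma–Hoeffding inequality, it is at most $CH\sqrt{TL}$ with probability at least $1-\delta/3$. ∎

## 5. Application: Imitation Learning from Features Alone, without Resets

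### 5.1 Setting and motivation

We keep the information structure of Moulin et al. (2025) and remove discounting and resets. The transitions are linear in known features $\varphi_P\in\mathbb R^{d_P}$. The true reward is $\langle w_{\rm true},\varphi_r\rangle$, for a known map $\varphi_r$ into $\mathcal Y\subset\mathbb R^{d_r}$ and an unknown $w_{\rm true}\in\mathcal W$. Rewards are never observed.

The expert has a stationary state-action distribution $\mu_E$, with mean feature vector $\lambda_E=\mathbb E_{\mu_E}\varphi_r$. The learner receives the feature vectors of $\tau_E$ independent draws from $\mu_E$. It must then match the expert during one uninterrupted run, as a controller of a running plant or network would have to.

Set $Y_t=\varphi_r(X_t,A_t)$, and let $\varphi$ be the rescaled concatenation of the two feature maps. Assumption 2 then holds with $d=d_P+d_r$ and $p=d_r$, for a suitable $B$.

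### 5.2 Algorithm and sample complexity guarantees

Let $\hat\lambda$ be the average of the expert's feature vectors. We run our algorithm on
$$f(v)=\min_{w\in\mathcal W}\langle w,v-\hat\lambda\rangle,$$
for which $G(w)=-\langle w,\hat\lambda\rangle$ on $\mathcal W$.

**Theorem 10.** *Under Assumptions 1 and 2, with probability at least $1-2\delta$,*
$$\max_{w\in\mathcal W}\langle w,\lambda_E-\bar Y_T\rangle\le CHL^2\sqrt{\frac{d^3}T}+\frac{2B\big(1+\sqrt{2\log(1/\delta)}\big)}{\sqrt{\tau_E}}.$$

Thus $T=\tilde O(H^2d^3/\varepsilon^2)$ and $\tau_E=\tilde O(B^2/\varepsilon^2)$ suffice for an $\varepsilon$ gap per step, under all rewards in the class at once. The gap includes the cost of exploration. If $\mathcal W$ is the unit ball, the left side equals $\|\lambda_E-\bar Y_T\|$.

### 5.3 Lower bound

The rate in $T$ cannot be improved, even with unlimited expert data.

**Theorem 11.** *Let $d\ge7$, $H\ge1$ and $T\ge dH$. For every algorithm that is given $\lambda_E$ exactly, there is an instance with $p=1$ and $\mathcal W=\{1\}$ that satisfies Assumptions 1 and 2 and on which*
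$$T\,\mathbb E[\lambda_E-\bar Y_T]\ge\sqrt{(d-1)HT}/720.$$

The instance is the two-state MDP of Jaksch et al. (2010), which Moulin et al. adapted to discounted imitation. Both theorems are proved in Appendix C.

## 6. Concluding remarks

**On the horizon.** The algorithm needs to know $T$, and its guarantee concerns the average at time $T$. At earlier times it tolerates large errors that it can later repair. We do not know whether an efficient method can keep the regret of order $\sqrt t$ at every time $t$. The algorithm also does not output a stationary policy.

**On the span assumption.** We require a bounded optimal span for all weights in $\mathcal W$. This is stronger than requiring a bounded bias for the expert, or for the optimal constrained policy, alone. Our proof needs it to ensure that an average observed once remains available later.

**On the tightness of the bounds.** Theorems 10 and 11 differ by a factor of $d\sqrt H$, up to logarithms. This loss comes from the planner. By Theorem 4, any better planner for changing rewards would improve our bounds, down to the overhead $\tilde O(\sqrt{pHT})$ of the reduction.

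## Appendix A. Omitted proofs from Sections 2 and 4

### A.1 Proof of Lemma 1 (achievable averages)

Assumption 1 gives
$$r_w(x,a)-\rho(w)\le h_w(x)-Ph_w(x,a),\tag{4}$$
with equality for a maximizing action. Taking expectations and telescoping proves (a). For the policy that always takes a maximizing action, the same expected sum is at least $-H$.

By (a), every limit point of $\mathbb E_\pi\bar Y_n$ lies in $\mathcal K$. A limit point $v$ of the maximizing policy for $w$ has $\langle w,v\rangle=\rho(w)$. This proves (b).

For (c), apply Sion's minimax theorem to $\langle w,v\rangle+G(w)$ on $\{w:G(w)\le\min G+2\}\times\mathcal K$. The first factor is compact and convex, and it contains all relevant minimizers. Together with (1) and (b), this gives $f^\star=\min(\rho+G)$. For a minimizer $w$, part (a) gives
$$f(\mathbb E_\pi\bar Y_T)\le\langle w,\mathbb E_\pi\bar Y_T\rangle+G(w)\le f^\star+H/T.\qquad∎$$

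### A.2 Proofs of Lemmas 5 and 6 (fluctuations of a block)

*Proof of Lemma 5.* Number the steps of the block $1,\dots,\ell$, and write $\mathbb E$ for $\mathbb E_i$. Let $\xi_t=\langle w,Y_t\rangle-\rho(w)\in[-2,2]$, and let $S=\sum_t\xi_t=-\ell e_i(w)$. Define
$$b_t=H-\mathbb E\Big[\sum_{s>t}\xi_s\ \Big|\ \mathcal F_{t+1}\Big].$$
Lemma 1(a) gives $b_t\ge0$. It also gives
$$\mathbb Eb_t=H-\mathbb ES+\mathbb E\sum_{s\le t}\xi_s\le2H-\mathbb ES.$$
Since $\xi_t$ is $\mathcal F_{t+1}$-measurable,
$$\mathbb E\Big[\xi_t\sum_{s>t}\xi_s\Big]=\mathbb E[\xi_t(H-b_t)]\le2H+2\mathbb Eb_t\le6H-2\mathbb ES.$$
Expanding the square yields $\mathbb ES^2\le\ell(4+12H-4\mathbb ES)$. Divide by $\ell^2$ and use $H\ge1$. ∎

*Proof of Lemma 6.* The phases are deterministic intervals of blocks. Fix one, together with a sequence of weights each determined at the start of its block. Let $e_i$ be the corresponding shortfalls and put $\zeta_i=(e_i^2-8e_i)/100$. Then $|\zeta_i|\le1$ and $\zeta_i^2\le e_i^2/100$. The inequality $\exp(x)\le1+x+x^2$ for $|x|\le1$, together with Lemma 5, gives
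$$\mathbb E_i\exp(\zeta_i)\le1+\frac{\mathbb E_i[2e_i^2-8e_i]}{100}\le\exp\Big(\frac{32H}{100\ell}\Big).$$
By iterating and applying Markov's inequality, with probability at least $1-\delta'$,
$$\sum_i(e_i^2-8e_i)\le32NH/\ell+100\log(1/\delta').$$

Take a union bound over the phases, the played sequence $(w_i)$, and the constant sequences from a $1/(BT)$-net of $\mathcal W$. The net has at most $(3BT)^p$ points. The map $w\mapsto e_i(w)^2-8e_i(w)$ is $24B$-Lipschitz, so passing from the net to all of $\mathcal W$ adds at most $24$ to the sum. ∎

### A.3 Proof of Lemma 7 (weight updates)

The optimality condition for $u_{i+1}$ gives
$$\langle u_{i+1}-u,q_i\rangle\le\tfrac12\|u_i-u\|^2_{\Sigma_i}-\tfrac12\|u_{i+1}-u\|^2_{\Sigma_i}-\tfrac12\|u_{i+1}-u_i\|^2_{\Sigma_i}.$$
Young's inequality gives $\langle u_i-u_{i+1},q_i\rangle\le\frac12\|u_{i+1}-u_i\|^2_{\Sigma_i}+\frac12\|q_i\|^2_{\Sigma_i^{-1}}$. Add the two inequalities and sum over $i$, using
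$$\|u_i-u\|^2_{\Sigma_i}=\|u_i-u\|^2_{\Sigma_{i-1}}+y_i^2/32.$$
The result is
$$\sum_iy_i\le\tfrac12\|u_1-u\|^2+\frac1{64}\sum_iy_i^2+\frac12\sum_i\|q_i\|^2_{\Sigma_i^{-1}}.$$
The squared diameter of $\mathcal U$ is at most $8$. By Lemma 13(a), the last term is at most $16\log\det\Sigma_k\le16(p+1)\log(1+B^2T)$. ∎

### A.4 Proof of Lemma 9 (regret of the planner)

**Validity of the bonuses.** Let $\mathcal V$ consist of the constant $H$ and all functions
$$x\mapsto\operatorname{clip}_{[b,H]}\Big(\max_a\min\big\{H+1,\ \langle\varphi(x,a),\theta\rangle+\beta\|\varphi(x,a)\|_\Sigma\big\}-c\Big),$$
where $b\in\{-H-2,0\}$, $\ \|\theta\|,|c|\le2HB^2T$, and $0\preceq\Sigma\preceq B^2I$. Each iterate $V_j$ takes values in $[0,H]$ at the visited states, by the choice of $c_j$. The regression targets are therefore at most $2H$ in absolute value. It follows that $\mathcal V$ contains every $V_j$ and its positive part $V_j^+$.

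Consider the functions $(y,x)\mapsto\langle w,y\rangle+V(x)$ with $w\in\mathcal W$ and $V\in\mathcal V$. They are bounded by $4H$. They are Lipschitz in $(w,\theta,c)$, and $|\|\varphi\|_\Sigma-\|\varphi\|_{\Sigma'}|\le\|\Sigma-\Sigma'\|_F^{1/2}$. Covering the parameters gives a sup-norm net at scale $1/(BT)$ of logarithmic size at most $C(d^2+p)(L+\log\beta)$.

Apply Lemma 12 to this class with $\lambda=B^{-2}$. By Assumption 2, the ridge penalty adds an error of at most $4H\|\varphi\|_{\Lambda^{-1}}$. Hence, if $C_0$ is large enough, with probability at least $1-\delta/2$,
$$\big|\langle\varphi,\hat\theta(w,V)\rangle-r_w-PV\big|\le\mathrm{CB}\tag{5}$$
at all state-action pairs, in all blocks, for all $w\in\mathcal W$ and $V\in\mathcal V$. We work on this event and fix a block with weight $w$.

**Optimism.** Let $b_j=\sum_{j'\le j}(c_{j'}-\rho(w))$. We show by induction that $b_j\ge0$ and $V_j\ge h_w-b_j$. Both hold for $j=0$.

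Suppose they hold for $j-1$. By (5) and $r_w+Ph_w\le H+1$, we have $Q_j\ge r_w+Ph_w-b_{j-1}$. Therefore
$$\max_aQ_j\ge\rho(w)+h_w-b_{j-1}.$$
Since $h_w\ge0$, this gives $c_j\ge\rho(w)-b_{j-1}$, that is, $b_j\ge0$. It also gives $\max_aQ_j-c_j\ge h_w-b_j$. Clipping preserves this inequality, because $h_w-b_j\le H$. In particular,
$$\sum_{j\le\ell}c_j\ge\ell\rho(w).\tag{6}$$

**The lower clip is inactive.** The functions $V_{j-1}$ and $V_{j-1}^+$ agree at all visited states, so they have the same regression estimate. Applying (5) to $V_{j-1}^+$ gives
$$Q_j\ge\min\{H+1,\ r_w+PV_{j-1}^+\}\ge-1.$$
Since $c_j\le H+1$, we get $\max_aQ_j-c_j\ge-H-2$ at every state. Hence $V_j\le\max_aQ_j-c_j$ everywhere.

**Telescoping.** At a time $t$ when $j$ steps remain, the action is greedy for $Q_j$. So
$$V_j(X_t)+c_j\le Q_j(X_t,A_t)\le(r_w+PV_{j-1})(X_t,A_t)+\min\{2\,\mathrm{CB}(X_t,A_t),\,6H\}.$$
The last step uses (5) and the bound $Q_j-r_w-PV_{j-1}\le2H+4$. Let
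$$M_t=(r_w+PV_{j-1})(X_t,A_t)-\langle w,Y_t\rangle-V_{j-1}(X_{t+1}).$$
Sum over the block. Since $V_0=H$, and $V_\ell\ge0$ at the block's first state, (6) gives
$$\ell e_i(w)\le H+\sum_tM_t+\sum_t\min\{2\,\mathrm{CB}(X_t,A_t),\,6H\}.$$
The $M_t$ are martingale differences bounded by $6H$. Their sum over all blocks is at most $CH\sqrt{TL}$ with probability at least $1-\delta/2$.

**Summing the bonuses.** Let $\Lambda_t=B^{-2}I+\sum_{s<t}\varphi_s\varphi_s^\top$. Over the whole run, $\log\det\Lambda_t$ grows by at most $d\log(1+B^2T)\le CdL$. So the determinant more than doubles in at most $CdL$ blocks, and these contribute at most $CHdL\ell$.

In every other block, Lemma 13 gives
$$\|\varphi_t\|^2_{\Lambda^{-1}}\le2\|\varphi_t\|^2_{\Lambda_{t+1}^{-1}}\le2\log\frac{\det\Lambda_{t+1}}{\det\Lambda_t}.$$
By the Cauchy–Schwarz inequality, these blocks contribute at most $C\beta\sqrt{dTL}$. Adding all contributions proves the lemma. ∎

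### A.5 Proof of Corollary 3 (constraints)

We use an inexact secant method, as in the level-set methods of Aravkin et al. (2019). Assume without loss of generality that $f_0(0)=0$, so that $|f_0|\le1$ on $\mathcal Y$. For a level $\tau$, the function $F_\tau=\min\{f_0-\tau,f_1\}$ is admissible. Let
$$\Gamma(\tau)=-\max_{v\in\mathcal K}F_\tau(v).$$
The function $\Gamma$ is convex and nondecreasing. It satisfies $\Gamma(3)\le4$, and $\Gamma(\tau)\le0$ if and only if $\tau\le\tau^\star$.

A *run* executes the algorithm of Theorem 2 afresh from the current state, with objective $F_\tau$, some horizon $T'$ and confidence $\delta/T$. Let $\hat\Gamma$ be minus the value of $F_\tau$ at the run's average outcome. With probability at least $1-\delta$, all runs satisfy
$$|\hat\Gamma-\Gamma(\tau)|\le R/\sqrt{T'},\qquad R=CHL^2\sqrt{d(d^2+p)}\ge1.$$
We work on this event.

**The procedure.** Stage $j=0,1,\dots$ uses a level $\tau_j$, with $\tau_0=3$ and $\tau_1=2$. It performs runs of lengths $1,2,4,\dots$ until one returns $\hat\Gamma\ge5R/\sqrt{T'}$. A run that would pass time $T$ is given the remaining time as its horizon.

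When stage $j$ ends, set $\underline\Gamma_j=\frac45\hat\Gamma$ and $\overline\Gamma_j=\frac65\hat\Gamma$. Then $0<\underline\Gamma_j\le\Gamma(\tau_j)\le\overline\Gamma_j$. For $j\ge1$, write $\Delta_j=\tau_{j-1}-\tau_j$ and choose the next level by
$$\Delta_{j+1}=\Delta_j\,\frac{\underline\Gamma_j}{\overline\Gamma_{j-1}-\underline\Gamma_j}.$$

**All levels are at least $\tau^\star$.** If stage $j\ge1$ ends, then $\Gamma(\tau_j)>0$, so $\tau^\star<\tau_j<\tau_{j-1}$. Comparing the slopes of the convex function $\Gamma$ gives
$$0<\frac{\underline\Gamma_j}{\tau_j-\tau^\star}\le\frac{\overline\Gamma_{j-1}-\underline\Gamma_j}{\Delta_j}.$$
Hence $0<\Delta_{j+1}\le\tau_j-\tau^\star\le3$, and $\tau_{j+1}\ge\tau^\star$.

**There are $O(\log T)$ stages.** Put $\alpha=\underline\Gamma_j/\overline\Gamma_{j-1}\in(0,1)$. Then
$$\frac{\overline\Gamma_j^2/\Delta_{j+1}}{\overline\Gamma_{j-1}^2/\Delta_j}=\frac94\alpha(1-\alpha)\le\frac9{16}.$$
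Initially $\overline\Gamma_0^2/\Delta_1\le36$. Every completed stage has $\overline\Gamma_j\ge6/\sqrt T$, and so $\overline\Gamma_j^2/\Delta_{j+1}\ge12/T$. Thus $j\le2\log(3T)$.

**Each run is cheap.** We claim that every run has $\hat\Gamma\le10R/\sqrt{T'}$. The first run of a stage has $T'=1$ and $\hat\Gamma\le4+R$. Any later run follows a run of length at least $T'/2$ that did not end the stage. Hence $\Gamma(\tau_j)\le6\sqrt2R/\sqrt{T'}$, and the claim follows.

Since $\tau_j\ge\tau^\star$, both $\tau^\star-f_0$ and $-f_1$ are at most $\hat\Gamma$ at the run's average outcome. These two functions are convex, so the quantity in the corollary is at most the sum of $T'\hat\Gamma$ over all runs. Each stage contributes at most $10R\sum\sqrt{T'}\le50R\sqrt T$. ∎

## Appendix B. Related work

**Imitation and concave objectives.** Reducing these problems to a sequence of scalar rewards goes back to Abbeel and Ng (2004), Syed and Schapire (2007), and Agrawal and Devanur (2014). Moulin et al. (2025) and Lin et al. (2026) work with linear function approximation, but have resets. The closest reset-free work is Cheung (2019), on communicating tabular MDPs. It obtains $\sqrt T$ for smooth objectives and $T^{2/3}$ for general Lipschitz ones, so Theorem 2 improves the latter rate even in the tabular case.

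**Constraints.** Chen et al. (2022) give an efficient $T^{2/3}$ algorithm and an inefficient $\sqrt T$ algorithm for weakly communicating tabular MDPs. For linear MDPs without mixing, Ghosh et al. (2023) give an efficient $T^{3/4}$ algorithm and an inefficient $\sqrt T$ algorithm. Yu et al. (2026) report a later improvement of the efficient linear rate to $T^{2/3}$, and they address the efficient $\sqrt T$ question by augmenting the state. We therefore claim no priority for the case of one constraint. Our method does not enlarge the state space, whereas tracking $p$ running sums on a grid would in general take a number of states exponential in $p$. The span assumptions in these works vary, and some involve only the optimal constrained policy.

**Herding.** Approximating a point by an equally weighted average at rate $1/N$ is possible when the target is well inside the set (Bach et al., 2012), or when the vectors come from a known finite set (Harvey and Samadi, 2014). In Theorem 4 the set is unknown, the optimum may lie on its boundary, and the responses are noisy and cannot be reproduced.

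## Appendix C. Omitted proofs for Section 5

### C.1 Proof of Theorem 10 (upper bound)

Integrating (4) against the stationary distribution $\mu_E$ shows that $\lambda_E\in\mathcal K$. Let $\epsilon=\|\hat\lambda-\lambda_E\|$. Then $f^\star\ge f(\lambda_E)\ge-\epsilon$. For every $w\in\mathcal W$,
$$\langle w,\lambda_E-\bar Y_T\rangle\le\epsilon-f(\bar Y_T)\le2\epsilon+\mathfrak R_T/T.$$
We have $\mathbb E\epsilon\le B/\sqrt{\tau_E}$, and changing one sample changes $\epsilon$ by at most $2B/\tau_E$. McDiarmid's inequality and Theorem 2, with $p\le d$, complete the proof. ∎

### C.2 Proof of Theorem 11 (lower bound)

Take states $\{0,1\}$, initial state $0$, outcome $Y_t=X_t$, and $A=d-1\ge6$ actions. Set
$$\kappa=\frac1{2H},\qquad\Delta=\frac1{20}\sqrt{\frac{A\kappa}T}\le\frac\kappa2.$$
From state $1$, every action leads to $0$ with probability $\kappa$. From state $0$, a special action $a$ leads to $1$ with probability $\kappa+\Delta$, and every other action does so with probability $\kappa$.

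Indicator features for the $A$ pairs at state $0$, and one more for state $1$, give Assumption 2 with $B=\sqrt d$. Put $\eta=1/(2\kappa+\Delta)\in[1/(3\kappa),H]$. Assumption 1 holds with $h(0)=0$, $h(1)=\eta$ and $\rho=1-\kappa\eta$. The expert always plays $a$. Thus $\lambda_E=\rho$, and neither $\lambda_E$ nor the law of the expert data depends on $a$.

Let $N_0$ count the visits to state $0$, and let $N_a$ count the plays of $a$ there. Any other action at state $0$ leaves a gap of $\Delta\eta$ in (4). Telescoping, with $h(X_1)=0$, gives
$$T\,\mathbb E_a[\lambda_E-\bar Y_T]\ge\Delta\eta\,\mathbb E_a[N_0-N_a]\ge0.$$
The left side equals $\mathbb E_aN_0-T\kappa\eta$. Hence $\mathbb E_aN_0\ge T/3$.

Now run the algorithm with the same input in the model without a special action, and write $\mathbb E_0$ for the expectation there. Some action $a$ has $\mathbb E_0N_a\le T/A\le T/6$. By the chain rule, the Kullback–Leibler divergence from this model to the one with special action $a$ is at most
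$$\frac TA\cdot\frac{\Delta^2}{(\kappa+\Delta)(1-\kappa-\Delta)}\le\frac{4T\Delta^2}{A\kappa}=\frac1{100}.$$
Pinsker's inequality gives $\mathbb E_aN_a\le T/6+T/12=T/4$. The regret is therefore at least
$$\frac{\Delta}{3\kappa}\cdot\frac T{12}\ge\frac{\sqrt{AHT}}{720}.\qquad∎$$

## Appendix D. Technical tools

**Lemma 12** (Jin et al., 2020, Lemma D.4). *Let $(\xi_s)$ be adapted to a filtration $(\mathcal G_s)$, and let $\varphi_s\in\mathbb R^d$ be $\mathcal G_{s-1}$-measurable with $\|\varphi_s\|\le1$. Put $\Lambda_t=\lambda I+\sum_{s\le t}\varphi_s\varphi_s^\top$. Let $\mathcal H$ be a class of functions bounded by $M$, with sup-norm covering number $\mathcal N_\epsilon$. With probability at least $1-\delta$, for all $t$ and all $F\in\mathcal H$,*
$$\Big\|\sum_{s\le t}\varphi_s\big(F(\xi_s)-\mathbb E[F(\xi_s)\mid\mathcal G_{s-1}]\big)\Big\|^2_{\Lambda_t^{-1}}\le4M^2\Big(\frac d2\log\frac{t+\lambda}\lambda+\log\frac{\mathcal N_\epsilon}\delta\Big)+\frac{8t^2\epsilon^2}\lambda.$$

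**Lemma 13.** *Let $0\prec\Lambda\preceq\Lambda'$ and let $v$ be a vector.*

*(a) If $\Lambda'=\Lambda+vv^\top$, then $\|v\|^2_{\Lambda'^{-1}}\le\log(\det\Lambda'/\det\Lambda)$.*

*(b) $\|v\|^2_{\Lambda^{-1}}\le(\det\Lambda'/\det\Lambda)\,\|v\|^2_{\Lambda'^{-1}}$.*

Part (a) follows from the identity $\det\Lambda/\det\Lambda'=1-\|v\|^2_{\Lambda'^{-1}}$. Part (b) is Lemma 12 of Abbasi-Yadkori et al. (2011), applied to the inverses.
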